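# An Outcome-Independent Operationalization of the Lower Bound on Information Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the operational meaning of a lower bound on the information density between a private and a released random variable. Grosse et al. characterized this bound through adversaries who minimize either a guessing error or a cost, and proved the two models equivalent. In both results, the variable to be guessed is constructed from the released outcome. We remove this dependence and determine the price of doing so. First, we show that every cost function with $k$ actions has the same leakage as one fixed variable guessed $k$ times, for all priors, mechanisms and outcomes at once. For every prior, this number of guesses is optimal. Next, we determine how many fixed variables and guesses are needed to attain the minimum information density at every outcome, and we give a sharp bound on what fewer guesses achieve. Finally, we derive single-letter trade-offs for mechanisms applied to many records.

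## I. Introduction

A privacy guarantee is useful to a system designer when it is clear which attacks it rules out. Several context-aware guarantees are stated as bounds on the information density between private and released data. *Local information privacy* [3] and its asymmetric version [4] bound this quantity from both sides. The upper bound is explained by *pointwise maximal leakage* (PML) [5], which measures how much an outcome increases the probability of a correct guess.

The lower bound was explained by Grosse, Saeidian, Sadeghi, Oechtering and Skoglund [1]. They showed that it limits the decrease in the probability of *wrongly* guessing any randomized function of the data, which we call an *attribute*. They also showed that this guessing model is equivalent to a model with cost functions. The extended version [2] names the resulting measure *pointwise maximal cost* (PMC) and carries the cost model over to standard Borel spaces.

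These results treat one outcome at a time. The attribute attaining PMC, and the attribute matching a given cost, are both built from the posterior at that outcome. A sensitive feature of a person, however, exists before anything is released. For PML this makes no difference: one "shattering" attribute, built from the prior alone, is worst at every outcome [5], [6]. In this paper, we show that the lower bound behaves differently. An outcome-independent operationalization exists, but it needs several guesses or several attributes, and we determine how many.

### A. Summary of contributions and outline

In Section III, we prove our main result, Theorem 2. It implies both operational theorems of [1] and holds for all mechanisms and outcomes simultaneously. Theorem 3 shows that its number of guesses is optimal.

In Section IV, we show that on an alphabet of size $N$, a fixed family of $t$ attributes with $k$ guesses can attain PMC for all mechanisms exactly when $tk\ge N$, with one exception for the uniform prior. A single attribute with $k<N$ guesses captures at most the fraction $k/((N-1)(N-k))$ of the worst-case error reduction, and the uniform prior attains this bound.

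Section V treats average leakage and databases. Section VI discusses related measures.

## II. System Model and Privacy Metrics

The private variable $X$ takes values in a finite set $\mathcal X$ of size $N\ge2$. Priors $p=P_X$ have full support, and $p_{\min}=\min_x p(x)$. A mechanism has rows $V_x=P_{Y|X=x}$ on a finite set $\mathcal Y$ of size $M$, and every outcome has positive probability. Logarithms are natural. We write $[k]=\{1,\dots,k\}$, $\langle f,g\rangle=\sum_x f(x)g(x)$, and $\delta_x$ for the point mass at $x$.

The information density $i(x;y)$ and the *lift* $r_y$ are given by
$$
r_y(x)=e^{i(x;y)}=\frac{P_{X|Y=y}(x)}{p(x)}=\frac{V_x(y)}{P_Y(y)}.
$$
The PMC of an outcome is $\Lambda(y)=-\min_x i(x;y)$. We call a mechanism *positive* if all $V_x(y)>0$, that is, if its information density has a finite lower bound.

Every distribution $q$ on $\mathcal X$ is the posterior at some outcome $y$ of a binary mechanism: take $V_x(y)=p_{\min}q(x)/p(x)$.

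*1) Risk-averse adversaries.* An attribute is a finite random variable $U$ with $U-X-Y$, specified by its kernel $K_u(x)=P_{U|X=x}(u)$. Values of probability zero are discarded. With $k$ guesses, the adversary names a list $L$ of $k$ values. We always assume that $U$ has more than $k$ values.

**Definition 1** (Guessing leakage). Let
$$
\mathrm{err}_k(U)=\min_{|L|=k}\mathbb P[U\notin L],\qquad \mathrm{err}_k(U|y)=\min_{|L|=k}\mathbb P[U\notin L\mid Y=y].
$$
The $k$-guess leakage of $U$ is
$$
\Lambda^k_U(y)=\log\frac{\mathrm{err}_k(U)}{\mathrm{err}_k(U|y)}.
$$

**Definition 2** (Cost leakage [1]). A cost function is a map $c:\mathcal X\times\mathcal W\to[0,\infty)$, where the set $\mathcal W$ of *actions* is finite and no $c_w=c(\cdot,w)$ is identically zero. Its leakage is
$$
\Lambda_c(y)=\log\frac{\min_w\mathbb E[c(X,w)]}{\min_w\mathbb E[c(X,w)\mid Y=y]}.
$$

The following is the result that we strengthen. Our proofs do not use it.

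**Theorem 1** ([1, Thms. 2 and 3]). Fix a prior, a mechanism and an outcome $y$. Then $\sup_U\Lambda^1_U(y)=\Lambda(y)$. Moreover, for every $c$ there is a $U$ with $\Lambda^1_U(y)=\Lambda_c(y)$, and conversely.

*2) Attributes fixed in advance.* To measure how strongly the target depends on the outcome, we let the adversary choose it from a fixed family.

**Definition 3** (Menu). A *$(t,k)$-menu* is a tuple $\mathbf U=(U_1,\dots,U_t)$ of attributes. After seeing $y$, the adversary selects one of them and makes $k$ guesses. The leakage of the menu is $\Lambda^k_{\mathbf U}(y)=\max_j\Lambda^k_{U_j}(y)$, and its *budget* is $tk$.

Theorem 1 concerns $k=1$ and unrestricted $t$. A single fixed target corresponds to $t=1$.

*3) New and existing results.* Table I compares our results with [1], [2].

| Question | In [1], [2] | In this paper |
|---|---|---|
| Attribute matching a cost | One guess; depends on prior, mechanism and outcome | Depends on the cost alone; optimal number of guesses (Thms. 2, 3) |
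| Bound for a given attribute | Minimum lift over all $N$ symbols | Expected minimum over $k+1$ random symbols (Thm. 2) |
| Attaining PMC | A separate attribute for each outcome | Exact budget, and a sharp bound below it (Thms. 4, 5) |
| Many records, limited budget | Not considered | Single-letter rates (Thm. 6) |

*Table I. Operational results for the lower bound on information density.*

## III. An Outcome-Independent Equivalence

### A. Costs and attributes

The next theorem relates $k$ guesses to $k$ actions in one direction, and to $k+1$ values of the information density in the other.

**Theorem 2.** Let $k\ge1$.

(a) For every cost function $c$ with at most $k$ actions, there is an attribute $U$ with $k+1$ values, whose kernel depends only on $c$ and $k$, such that
$$
\Lambda^k_U(y)=\Lambda_c(y)
$$
for every prior, mechanism and outcome.

(b) For every prior and attribute $U$, there is a random set $S\subseteq\mathcal X$ with $1\le|S|\le k+1$, whose law depends only on $P_{UX}$ and $k$, such that
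$$
\Lambda^k_U(y)\le-\log\mathbb E_S\Big[\min_{x\in S}e^{i(x;y)}\Big]
$$
for every mechanism and outcome.

*Proof.*

*1) Part (a).* By repeating actions, assume $\mathcal W=[k]$. Let $\eta=1/(2k\max_{x,w}c(x,w))$ and define $U$ on $\{0,1,\dots,k\}$ by
$$
K_w=\eta\,c_w\quad(w\in[k]),\qquad K_0=1-\eta\sum_w c_w\ge\tfrac12 .
$$
An optimal list omits one least likely value. Under any distribution $q$ of $X$, the value $0$ is a most likely one. The error probability is therefore $\eta\min_w\langle q,c_w\rangle$. Taking the ratio of this expression at the prior and at the posterior proves (a).

*2) Part (b).* Label the values of $U$ as $1,\dots,J$ in order of non-increasing probability. Draw independent $Z_u\sim P_{X|U=u}$ for $u\in[J]$. Independently, draw $T\in\{k+1,\dots,J\}$ with $\mathbb P[T=u]=P_U(u)/\mathrm{err}_k(U)$. Put
$$
S=\{Z_1,\dots,Z_k,Z_T\}.
$$
The Markov condition gives $P_{U|Y=y}(u)=P_U(u)\,\mathbb E[r_y(Z_u)]$.

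Fix a list $L$ of size $k$. The sets $L\setminus[k]$ and $[k]\setminus L$ have equal size. Hence there is a bijection $\sigma:\{k+1,\dots,J\}\to[J]\setminus L$ that maps the first set onto the second and fixes every other point. It satisfies $\sigma(u)\in[k]\cup\{u\}$ and $P_U(\sigma(u))\ge P_U(u)$. Thus
$$
\begin{aligned}
\mathbb P[U\notin L\mid Y=y]
&=\sum_{u>k}P_U(\sigma(u))\,\mathbb E[r_y(Z_{\sigma(u)})]\\
&\ge\sum_{u>k}P_U(u)\,\mathbb E\Big[\min_{v\in[k]\cup\{u\}}r_y(Z_v)\Big]\\
&=\mathrm{err}_k(U)\,\mathbb E_S\Big[\min_{x\in S}r_y(x)\Big].
\end{aligned}\tag{1}
$$
Minimizing over $L$ proves (b). ∎

The use of a dominant value in part (a) is borrowed from [1]. Conversely to (a), every $\Lambda_U^k$ is the leakage of the cost $c(x,L)=\mathbb P[U\notin L\mid X=x]$, whose actions are the lists. Once several guesses are allowed, the two models therefore generate the same *functions* of prior, mechanism and outcome.

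**Corollary 1.** Fix a prior. The following statements hold for all mechanisms and outcomes simultaneously.

(a) For every nonempty $S\subseteq\mathcal X$ with $|S|\le tk$, some $(t,k)$-menu satisfies
$$
e^{-\Lambda^k_{\mathbf U}(y)}=\min_{x\in S}r_y(x).
$$

(b) For every $(t,k)$-menu, some random set $S$ with $|S|\le t(k+1)$ satisfies
$$
e^{-\Lambda^k_{\mathbf U}(y)}\ge\mathbb E_S\Big[\min_{x\in S}r_y(x)\Big].
$$

*Proof.* For (a), write $S$ as a union of $t$ nonempty, possibly overlapping sets $S_j$ of size at most $k$. Apply Theorem 2(a) to the indicator costs of [6], namely $c_j(x,w)=\mathbf 1\{x=w\}/p(w)$ with $w\in S_j$. Action $w$ has prior cost $1$ and posterior cost $r_y(w)$.

For (b), take the union of the $t$ random sets given by Theorem 2(b). ∎

**Remark 1** (Recovering Theorem 1). With $k=1$ and $t=N$, Corollary 1 shows that the supremum in Theorem 1 is a maximum over $N$ fixed binary attributes. Next, $e^{-\Lambda_c(y)}$ lies between $\min_x r_y(x)$ and $\max_x r_y(x)$, so it equals $\langle\nu,r_y\rangle$ for some distribution $\nu$. Theorem 2(a), applied to the one-action cost $\nu/p$, then gives the equivalence in Theorem 1 with a binary attribute.

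**Remark 2** (General alphabets). For bounded costs, the proof of Theorem 2 is unchanged if $\mathcal X$ is any measurable space and $r_y=dP_{X|Y=y}/dP_X$ exists. Part (b) gives $e^{-\Lambda_U^k(y)}\ge\operatorname{ess\,inf}r_y$. Part (a), applied to the one-action cost $\mathbf 1_A$ with $P_X(A)>0$, realizes the ratio $P_{X|Y=y}(A)/P_X(A)$. Hence $\sup_U\Lambda^k_U(y)=-\log\operatorname{ess\,inf}r_y$ for every $k$. In [2], the guessing model is treated for finite alphabets.

### B. Optimality of the number of guesses

Fix a prior. We say that $U$ *represents $c$ with $k$ guesses* if $\Lambda_U^k(y)=\Lambda_c(y)$ for all mechanisms and outcomes. We call $c$ *irredundant* if each action is the unique minimizer of $\langle q,c_w\rangle$ for some $q$ with full support.

**Lemma 1.** Suppose $U$ represents an irredundant $c$ with $k$ guesses. Then there is $\lambda>0$ such that
$$
\lambda\min_{|L|=k}\sum_{u\notin L}\langle q,K_u\rangle=\min_w\langle q,c_w\rangle\quad\text{for all distributions }q. \tag{2}
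$$
Moreover, each action $w$ has a list $L_w$ of size $k$ with $\lambda\sum_{u\notin L_w}K_u=c_w$.

*Proof.* Every $q$ is a posterior, so (2) holds with $\lambda=\min_w\langle p,c_w\rangle/\mathrm{err}_k(U)$.

Action $w$ is optimal on a nonempty open subset of the simplex. At each point of this subset, one of the finitely many linear forms $\langle q,\,c_w-\lambda\sum_{u\notin L}K_u\rangle$ vanishes. Finitely many proper affine subspaces cannot cover an open set. One of these forms therefore vanishes on the whole simplex. ∎

One might expect that a number of guesses depending only on $N$ suffices for every cost. This fails already for binary data.

**Theorem 3.** For every $N\ge2$, every prior and every $k\ge2$, there is a cost function with $k$ actions that no attribute represents with fewer than $k$ guesses.

*Proof.* Let $\Theta=k+1$ and fix $x_1\in\mathcal X$. For $w\in[k]$, define
$$
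c(x_1,w)=\Theta^w,\qquad c(x,w)=\Theta^{2k-w}\quad(x\ne x_1).
$$
If $q(x_1)/(1-q(x_1))=\Theta^{2k-2w}$, the expected cost of action $w'$ is proportional to $\Theta^{w'-w}+\Theta^{w-w'}$. This is minimized only at $w'=w$, so $c$ is irredundant.

Suppose $U$ represents $c$ with fewer than $k$ guesses. Take $\lambda$ and $L_w$ from Lemma 1, and put $\alpha_u=\lambda K_u(x_1)$. Then $\sum_{u\notin L_w}\alpha_u=\Theta^w$. For $w\ge2$, it follows that
$$
\sum_{u\in L_{w-1}\setminus L_w}\alpha_u\ge\Theta^w-\Theta^{w-1}=k\,\Theta^{w-1}.
$$
This sum has fewer than $k$ terms. Hence some $u_w\notin L_w$ satisfies $\Theta^{w-1}<\alpha_{u_w}\le\Theta^w$.

The values $u_2,\dots,u_k$ are distinct. They all belong to $L_1$, because the total weight outside $L_1$ is only $\Theta$. As $|L_1|\le k-1$, they exhaust $L_1$. Therefore
$$
\lambda=\sum_u\alpha_u\le\sum_{w=1}^k\Theta^w<\Theta^{k+1}.
$$
For $x\ne x_1$, however, Lemma 1 gives $\lambda\ge c(x,1)=\Theta^{2k-1}\ge\Theta^{k+1}$. This is a contradiction. ∎

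We can also identify the costs for which the one-guess equivalence of [1] holds independently of the outcome.

**Proposition 1.** An irredundant cost function with $m$ actions can be represented with one guess if and only if there is $\lambda\ge\max_{x,w}c(x,w)$ with
$$
(m-1)\lambda\le\sum_w c(x,w)<m\lambda\qquad\text{for all }x. \tag{3}
$$

*Proof.* Suppose $U$ represents $c$. By Lemma 1, the $m$ distinct functions $1-c_w/\lambda$ occur among the $K_u$. They are therefore nonnegative and sum to at most one. This gives $\lambda\ge\max c$ and the left inequality in (3). At $q=\delta_x$, equation (2) gives $\min_wc(x,w)=\lambda(1-\max_uK_u(x))<\lambda$. The right inequality follows.

Conversely, let $K_w=1-c_w/\lambda$. By (3), there is $\gamma>0$ with $\gamma\le\sum_wK_w(x)\le1$ for all $x$. Spread the remaining probability evenly over $J\ge m/\gamma$ new values. Under any $q$, we have $\max_w\langle q,K_w\rangle\ge\gamma/m\ge1/J$, so some $w$ is an optimal guess. The error probability is then $\min_w\langle q,c_w\rangle/\lambda$, as required. ∎

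## IV. Attaining the Lower Bound with Fixed Attributes

### A. The exact budget

Fix a prior and a mechanism. A menu is *exact* if $\Lambda^k_{\mathbf U}(y)=\Lambda(y)$ for all $y$. Let $\mathcal M_y=\arg\min_x i(x;y)$, and let $h$ be the least size of a subset of $\mathcal X$ that meets every $\mathcal M_y$.

**Theorem 4.**

(a) An exact $(t,k)$-menu exists if $tk\ge h$, and only if $t(k+1)\ge h$.

(b) Suppose the mechanism is positive and every $\mathcal M_y$ is a singleton. Then an exact $(t,k)$-menu exists if and only if either $tk\ge h$, or $k=N-1$ and $p$ is uniform.

*Proof.*

*1) Part (a).* Sufficiency follows from Corollary 1(a). For an exact menu, Corollary 1(b) gives $\min_xr_y(x)\ge\mathbb E_S[\min_{x\in S}r_y(x)]$. So $S$ meets each of the finitely many sets $\mathcal M_y$ almost surely, and $h\le t(k+1)$.

*2) Part (b).* If $p$ is uniform and $k=N-1$, then $U=X$ is exact. Indeed, $\mathrm{err}_k(X)=1/N$ and $\mathrm{err}_k(X|y)=\min_xr_y(x)/N$. Together with (a), this proves sufficiency.

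For necessity, consider one attribute $U$ and write $\xi=\mathrm{err}_k(U)$. Let $B_U$ be the set of symbols $x$ such that $\mathcal M_y=\{x\}$ and $\Lambda_U^k(y)=\Lambda(y)$ for some $y$. For each $x\in B_U$, fix such a $y$, and let $A_x$ be the complement of an optimal list at $y$. Then
$$
\xi\,r_y(x)=\sum_{x'}\mathbb P[U\in A_x,X=x']\,r_y(x')\ge\mathbb P[U\in A_x]\,r_y(x)\ge\xi\,r_y(x).
$$
Both inequalities are thus equalities. Since $x$ is the unique minimizer of $r_y$ and $r_y(x)>0$, we obtain
$$
\mathbb P[U\in A_x,X=\cdot\,]=\xi\,\delta_x. \tag{4}
$$
In particular, the sets $A_x$ are nonempty and pairwise disjoint. The complement of any one of them has $k$ elements and contains all the others. Hence $|B_U|\le k+1$.

If $|B_U|=k+1$, the sets $A_x$ partition the alphabet of $U$. Summing (4) then gives $p=\xi\sum_{x\in B_U}\delta_x$, so $p$ is uniform and $N=k+1$.

Outside this case, $|B_U|\le k$ for every $U$. For an exact menu, the sets $B_{U_1},\dots,B_{U_t}$ cover all $h$ minimizers, so $tk\ge h$. ∎

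**Example 1.** Let $0<\epsilon<-\log(1-p_{\min})$. The optimal high-privacy mechanism of [9], also used in [1], has $\mathcal Y=\mathcal X$ and
$$
V_x(y)=e^\epsilon p(y)-(e^\epsilon-1)\mathbf 1\{x=y\}.
$$
It is positive and has $\mathcal M_y=\{y\}$, so $h=N$.

The menu from Corollary 1(a) with $S=\mathcal X$ does not depend on the mechanism, and neither does $U=X$. Consequently, a $(t,k)$-menu that is exact for *all* mechanisms exists if and only if either $tk\ge N$, or $k=N-1$ and $p$ is uniform. By the proof of Theorem 4(a), the uniform case also shows that $k+1$ cannot be lowered in Theorem 2(b).

### B. A sharp bound for fewer guesses

The quantity $1-e^{-\Lambda_U^k(y)}$ is the fraction of the adversary's error removed by the outcome. Its largest value over all attributes is $1-e^{-\Lambda(y)}$. We ask how much of this value one fixed attribute can guarantee.

**Theorem 5.** Fix a prior and let $1\le k<N$. If an attribute $U$ satisfies
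$$
1-e^{-\Lambda^k_U(y)}\ge\kappa\big(1-e^{-\Lambda(y)}\big) \tag{5}
$$
for all mechanisms and outcomes, then
$$
\kappa\le\frac{k}{(N-1)(N-k)}.
$$
For the uniform prior, $U=X$ satisfies (5) with this value of $\kappa$.

*Proof.*

*1) Upper bound.* Assume $\kappa>0$. Write $\xi=\mathrm{err}_k(U)$ and $\mu_u=P_{UX}(u,\cdot)$. For each list $L$ that is optimal under the prior, $v_L=\xi^{-1}\sum_{u\notin L}\mu_u$ is a distribution on $\mathcal X$. Let $\mathcal C$ be the convex hull of these distributions. We claim that
$$
z_x:=(1-\kappa)p+\kappa\delta_x\in\mathcal C\qquad\text{for all }x. \tag{6}
$$

If not, some $x$ and some function $f$ satisfy $\langle z_x,f\rangle<\min_L\langle v_L,f\rangle$. The entries of $z_x$ and of each $v_L$ sum to one, so we may shift $f$ to have $\langle p,f\rangle=0$. For small $\eta>0$, the function $r_y=1+\eta f$ is the lift of some outcome. By continuity, every optimal list at this outcome is also optimal under the prior. Hence
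$$
e^{-\Lambda^k_U(y)}=1+\eta\min_L\langle v_L,f\rangle>1+\eta\kappa f(x)\ge1-\kappa\big(1-\min_{x'}r_y(x')\big).
$$
This contradicts (5) and proves (6).

Let $m$ be the $k$-th largest probability of $U$, and let $\mathcal T=\{u:P_U(u)=m\}$. Each optimal prior list consists of all values of probability greater than $m$, together with a fixed number $j\le k$ of values in $\mathcal T$. Put $\omega=\sum_{u:P_U(u)\le m}\mu_u$. By (6),
$$
\xi z_x=\omega-a_x,\qquad a_x=\sum_{u\in\mathcal T}g_{x,u}\mu_u,
$$
for some $g_{x,u}\ge0$ with $\sum_{u\in\mathcal T}g_{x,u}=j$.

The $N$ points $z_x$ are affinely independent, and they lie in an affine space of dimension at most $|\mathcal T|-1$. So $|\mathcal T|\ge N$, which gives
$$
\xi\ge(|\mathcal T|-j)\,m\ge(N-k)\,m.
$$
Each $a_x$ is nonnegative and has total mass $jm$. For $x'\ne x$,
$$
a_x(x')\ge a_x(x')-a_{x'}(x')=\xi\big(z_{x'}(x')-z_x(x')\big)=\xi\kappa.
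$$
Summing over $x'\ne x$ yields $km\ge(N-1)\xi\kappa\ge(N-1)(N-k)m\kappa$, which is the claimed bound.

*2) Lower bound.* Let $p$ be uniform and $U=X$. Then $e^{-\Lambda_U^k(y)}$ is the average of the $N-k$ smallest entries of $r_y$. Write the smallest entry as $1-\zeta$, so that $\zeta=1-e^{-\Lambda(y)}$. The other $N-1$ entries have average $1+\zeta/(N-1)$, and the $N-k-1$ smallest of them sum to at most $N-k-1$ times this average. Therefore
$$
1-e^{-\Lambda^k_U(y)}\ge\frac{\zeta}{N-k}\Big(1-\frac{N-k-1}{N-1}\Big)=\frac{k\,\zeta}{(N-1)(N-k)}.\qquad∎
$$

In the one-guess model of [1], fixing the attribute in advance thus leaves a guaranteed fraction of at most $1/(N-1)^2$.

## V. Application to Average Leakage and Databases

### A. Averaging over the outcome

Because Theorem 2 holds at all outcomes simultaneously, we can average it. Define
$$
\mathcal L_{t,k}(X\to Y)=\sup_{\mathbf U}\Big(-\log\mathbb E\big[e^{-\Lambda^k_{\mathbf U}(Y)}\big]\Big),
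$$
where the supremum is over $(t,k)$-menus. For $t=1$, this is the largest log-ratio between the overall error probabilities without and with access to $Y$.

For nonempty $S\subseteq\mathcal X$, let $\tau(S)=\sum_y\min_{x\in S}V_x(y)$ be the Doeblin coefficient [10] of the rows in $S$. Put $\tau_b=\min_{|S|\le b}\tau(S)$.

**Proposition 2.** For every prior and mechanism,
$$
-\log\tau_{tk}\le\mathcal L_{t,k}(X\to Y)\le-\log\tau_{t(k+1)}. \tag{7}
$$
For $t=1$ and a positive mechanism, these two bounds are the infimum and the supremum of $\mathcal L_{1,k}$ over priors.

*Proof.* We have $\mathbb E[\min_{x\in S}r_Y(x)]=\tau(S)$, so (7) follows from Corollary 1.

*1) Supremum.* If $k\ge N$, the two bounds coincide. Otherwise, choose $S$ of size $k+1$ with $\tau(S)=\tau_{k+1}$. Take $U=X$ and let the prior tend to the uniform distribution on $S$. The error probabilities without and with $Y$ tend to $1/(k+1)$ and $\tau(S)/(k+1)$, respectively.

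*2) Infimum.* Let $\beta=\max_{x,x',y}V_x(y)/V_{x'}(y)$, and take a prior with $p(x_0)=1-\eta$ for some $x_0$. Order the values of $U$ as in Theorem 2(b), and write $\xi=\mathrm{err}_k(U)$.

Suppose first that $P_U(1)\ge\beta P_U(k+1)$. At every outcome, the value $1$ is then at least as likely as each $u>k$, so some optimal list contains it. For such lists, $\sigma$ never takes the value $1$, and (1) holds with $Z_1$ omitted from $S$. Hence $\mathbb E[e^{-\Lambda_U^k(Y)}]\ge\tau_k$.

Otherwise, $1-\xi\le kP_U(1)\le k\beta\xi$, so $1/\xi\le1+k\beta$. Every list satisfies $\mathbb P[U\notin L,X=x_0]\ge\xi-\eta$, and so $\mathrm{err}_k(U|y)\ge(\xi-\eta)r_y(x_0)$. Averaging gives $\mathbb E[e^{-\Lambda_U^k(Y)}]\ge1-\eta(1+k\beta)$.

Thus $e^{-\mathcal L_{1,k}}\ge\min\{\tau_k,\,1-\eta(1+k\beta)\}$, and the right side tends to $\tau_k$ as $\eta\to0$. ∎

### B. Mechanisms applied to many records

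Now apply a positive mechanism independently to each of $n$ records, so that $V_{x^n}(y^n)=\prod_l V_{x_l}(y_l)$. The prior of $X^n$ may be any distribution with full support. In particular, the records may be dependent. Define
$$
v(y)=\min_xV_x(y),\qquad d(y,x)=\log\frac{V_x(y)}{v(y)},\qquad d_n(y^n,x^n)=\sum_{l=1}^nd(y_l,x_l).
$$
This distortion is the gap between the information density and its minimum:
$$
i(x^n;y^n)+\Lambda(y^n)=d_n(y^n,x^n). \tag{8}
$$

For a distribution $Q$ on $\mathcal Y$, let $\Pi(Q)$ be the set of distributions on $\mathcal X\times\mathcal Y$ with second marginal $Q$. Write $I(\pi)$ for mutual information, and let
$$
R(Q,\Delta)=\min\{I(\pi):\pi\in\Pi(Q),\ \mathbb E_\pi[d(Y,X)]\le\Delta\}.
$$
We use two standard facts. They apply because $d$ is finite and nonnegative, with $\min_xd(y,x)=0$ for every $y$.

* *Type covering* [11, Lemma 9.1]. For each $\gamma>0$ there is $n_0(d,\gamma)$ such that the following holds for all $n\ge n_0$, all types $Q$ and all $\Delta\ge0$. Some $S\subseteq\mathcal X^n$ with $|S|\le e^{n(R(Q,\Delta)+\gamma)}$ satisfies $\min_{x^n\in S}d_n(y^n,x^n)\le n\Delta$ for every $y^n$ of type $Q$.
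* *Rate-distortion converse* [12, Sec. 10.4]. If $\mathbb E_{Q^n}[\min_{x^n\in S}d_n(Y^n,x^n)]\le n\Delta$, then $|S|\ge e^{nR(Q,\Delta)}$.

Finally, let $D_{1+s}(Q\|V_x)=\frac1s\log\sum_yQ(y)^{1+s}V_x(y)^{-s}$ be the Rényi divergence, with $D_1$ the relative entropy. Define
$$
\Gamma_\alpha=\min_Q\max_xD_\alpha(Q\|V_x),\qquad E(R)=\inf_{s>0}\Big\{\frac Rs+\Gamma_{1+s}\Big\}.
$$

**Theorem 6.**

(a) For $\Delta\ge0$, let $b_n(\Delta)$ be the least budget of a menu with $\Lambda^k_{\mathbf U}(y^n)\ge\Lambda(y^n)-n\Delta$ for all $y^n$. Then
$$
\lim_{n\to\infty}\frac1n\log b_n(\Delta)=\sup_QR(Q,\Delta).
$$
The limit is the same if we require $k=1$, or if we require $t=1$.

(b) If $t_nk_n\ge N$ and $\frac1n\log(t_nk_n)\to R\in[0,\infty)$, then
$$
\lim_{n\to\infty}\frac1n\mathcal L_{t_n,k_n}(X^n\to Y^n)=E(R).
$$

*Proof.* We use that there are at most $(n+1)^M$ types, and that at most $e^{nH(Q)}$ sequences have type $Q$.

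*1) Part (a).* Let $S$ be the union of the covering sets of all types. Apply Corollary 1(a) with $(t,k)=(|S|,1)$ or $(t,k)=(1,|S|)$. By (8), the resulting menu has the required accuracy. Since $\gamma$ is arbitrary, this proves the upper bound.

Conversely, take any menu with this accuracy, and let $S$ be its random set from Corollary 1(b). By (8) and Jensen's inequality, every $y^n$ satisfies
$$
n\Delta\ge\log\mathbb E_S\Big[\exp\min_{x^n\in S}d_n(y^n,x^n)\Big]\ge\mathbb E_S\Big[\min_{x^n\in S}d_n(y^n,x^n)\Big].
$$
Fix $Q$ and average over $y^n\sim Q^n$. The law of $S$ does not depend on $y^n$, so some realization of $S$ has expected distortion at most $n\Delta$. Hence $2tk\ge t(k+1)\ge e^{nR(Q,\Delta)}$.

*2) Upper bound in (b).* Fix $s>0$, a distribution $Q$ and a set $S\subseteq\mathcal X^n$. Let $f(y^n)=\min_{x^n\in S}V_{x^n}(y^n)$. Jensen's inequality for the convex decreasing function $z\mapsto z^{-s}$, followed by the bound $f^{-s}\le\sum_{x^n\in S}V_{x^n}^{-s}$, gives
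$$
\tau(S)^{-s}\le\sum_{y^n}Q^n(y^n)^{1+s}f(y^n)^{-s}\le|S|\exp\big(ns\max_xD_{1+s}(Q\|V_x)\big).
$$
Together with (7), this yields
$$
\mathcal L_{t_n,k_n}(X^n\to Y^n)\le\frac{\log(2t_nk_n)}{s}+n\Gamma_{1+s}.
$$
Divide by $n$, let $n\to\infty$, and optimize over $s$.

*3) Lower bound in (b) for $R=0$.* Since $D_{1+s}$ decreases to $D_1$ as $s\downarrow0$, exchanging the infima over $s$ and $Q$ gives $E(0)=\Gamma_1$. Let $S$ consist of the $N$ constant sequences. The sequences of type $Q$ contribute at most $\exp(-n\max_xD_1(Q\|V_x))$ to $\tau(S)$. Thus $\tau(S)\le(n+1)^Me^{-n\Gamma_1}$, and (7) gives the claim.

*4) Lower bound in (b) for $R>0$.* Fix $0<R'<R$. For each type $Q$, apply type covering with $\gamma=(R-R')/2$ at the distortion level
$$
\Delta_Q=\min\{\mathbb E_\pi[d(Y,X)]:\pi\in\Pi(Q),\ I(\pi)\le R'\}.
$$
For large $n$, the union $S$ of the covering sets has size at most $t_nk_n$. Every $y^n$ of type $Q$ satisfies
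$$
\min_{x^n\in S}V_{x^n}(y^n)\le\exp\big(n(\mathbb E_Q[\log v(Y)]+\Delta_Q)\big).
$$
Summing over $y^n$ gives $\tau(S)\le(n+1)^M\exp(-n\inf_QF(Q))$, where
$$
F(Q)=-H(Q)-\mathbb E_Q[\log v(Y)]-\Delta_Q=\max_{\pi\in\Pi(Q):\,I(\pi)\le R'}\mathbb E_\pi\Big[\log\frac{Q(Y)}{V_X(Y)}\Big].
$$
The objective is linear on $\Pi(Q)$. The constraint is convex and strictly feasible. Lagrange duality therefore gives $F(Q)=\inf_{s>0}\{R'/s+G_s(Q)\}$, where
$$
G_s(Q)=\max_{\pi\in\Pi(Q)}\Big\{\mathbb E_\pi\Big[\log\frac{Q(Y)}{V_X(Y)}\Big]-\frac{I(\pi)}s\Big\}.
$$
The multiplier zero is covered by the limit $s\to\infty$, because $I$ is bounded.

We now show that $G_s(Q)\ge\Gamma_{1+s}$. For a distribution $P$ on $\mathcal X$, let $g(y)=\sum_xP(x)V_x(y)^{-s}$. Choose $P$ to maximize $\mathbb E_Q[\log g(Y)]$. Differentiating in the direction $\delta_x-P$ gives
$$
\sum_y\frac{Q(y)V_x(y)^{-s}}{g(y)}\le1\qquad\text{for all }x. \tag{9}
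$$
Take $\pi(x|y)=P(x)V_x(y)^{-s}/g(y)$. Since $I(\pi)\le\mathbb E_\pi[\log(\pi(X|Y)/P(X))]$, we obtain
$$
G_s(Q)\ge\frac1s\,\mathbb E_Q\big[\log\big(Q(Y)^sg(Y)\big)\big]. \tag{10}
$$
Next, consider the distribution $\tilde Q=(Q/g)^{1/(1+s)}/C$, whose normalizing constant is
$$
C=\mathbb E_Q\big[\big(Q(Y)^sg(Y)\big)^{-1/(1+s)}\big].
$$
By (9), $\sum_y\tilde Q(y)^{1+s}V_x(y)^{-s}\le C^{-(1+s)}$ for every $x$. Using Jensen's inequality and then (10),
$$
\Gamma_{1+s}\le-\frac{1+s}{s}\log C\le\frac1s\,\mathbb E_Q\big[\log\big(Q(Y)^sg(Y)\big)\big]\le G_s(Q).
$$

Hence $F(Q)\ge E(R')$ for all $Q$, and (7) gives $\liminf_n\frac1n\mathcal L_{t_n,k_n}\ge E(R')$. The function $E$ is finite and concave, so it is continuous on $(0,\infty)$. Letting $R'\uparrow R$ completes the proof. ∎

**Example 2.** Let $X^n$ be uniform on $\{0,1\}^n$, and flip each bit independently with probability $a\in(0,\frac12)$. With $\epsilon=\log\frac1{2a}$, every outcome has PMC equal to $n\epsilon$. Nevertheless,
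$$
\mathcal L_{1,1}(X^n\to Y^n)=\epsilon\qquad\text{for all }n.
$$

The attribute $U=X_1$ attains this value. The upper bound is a standard maximal correlation argument (cf. [13], [14]). By tensorization [13], the maximal correlation of $X^n$ and $Y^n$ is $\rho=1-2a$. For a guess $\hat U$ computed from $Y^n$, put $\alpha_u=P_U(u)$ and $\beta_u=P_{\hat U}(u)$. Then
$$
\begin{aligned}
\mathbb P[U=\hat U=u]-\alpha_u\beta_u
&\le\rho\sqrt{\alpha_u(1-\alpha_u)\beta_u(1-\beta_u)}\\
&\le\tfrac\rho2\big(\alpha_u(1-\beta_u)+\beta_u(1-\alpha_u)\big).
\end{aligned}
$$
Summing over $u$ gives $\mathbb P[U\ne\hat U]\ge(1-\rho)(1-\sum_u\alpha_u\beta_u)\ge2a\,\mathrm{err}_1(U)$.

With budget at least two, Theorem 6(b) applies. By symmetry and convexity, the uniform $Q$ attains $\Gamma_{1+s}$. Optimizing over $s$ gives, for $0\le R\le\log2$,
$$
E(R)=\epsilon-\theta\log\frac{1-a}{a},
$$
where $\theta\in[0,\frac12]$ has binary entropy $\log2-R$.

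For $a=\frac14$, a fixed attribute with one guess therefore leaks at most $\log 2\approx0.693$ nats in total. A second guess raises the worst case to about $0.144$ nats *per record*. The full PMC rate of $\log 2$ nats per record requires a budget of $2^{n-o(n)}$.

## VI. Relationship to Other Leakage Measures

The quantity $-\log\tau_N$ is the *maximal cost leakage* of Issa, Wagner and Kamath [6, Thm. 15]. Proposition 2 and its proof show that it is also the error-probability leakage of a single attribute with $N$ guesses. The dependence on $k$ has no counterpart for maximal leakage, which additional guesses leave unchanged [6, Thm. 4].

Chatzikokolakis, Cherubin, Palamidessi and Troncoso [7] proved that the smallest ratio of posterior to prior one-guess error, over all priors, is $\tau_2$. They call it *Bayes security*. The supremum in Proposition 2 is thus theirs for $k=1$, and Theorem 2(b) is a pointwise extension of their bound to lists. Kurri, Managoli and Prabhakaran [8] found a gap between pointwise and average leakage for a different cost, the expected number of guesses.

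The value $E(0)=\Gamma_1$ is the known error exponent for excluding one of finitely many hypotheses [15], and it coincides with the channel *umlaut information* [16]. Converse bounds for exclusion in terms of a divergence radius, as in step 2 of the proof of Theorem 6, are due to Ji, Mishra, Mosonyi and Wilde [17]. Theorem 6(b) gives the whole curve from this endpoint to maximal cost leakage.

## VII. Conclusion

We strengthened the operational characterization of the lower bound on information density so that the adversary's target no longer depends on the released outcome. A cost with $k$ actions is represented by one attribute with $k$ guesses, and fewer guesses do not suffice in general. We determined the budget needed to attain PMC at every outcome, as well as the pointwise and average trade-offs for many records.

Two questions remain open: the best constant in Theorem 5 for a given non-uniform prior, and the exact rate in Theorem 6(b) for independent records and budgets $2\le tk<N$.

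## References

[1] L. Grosse, S. Saeidian, P. Sadeghi, T. J. Oechtering, and M. Skoglund, "Quantifying privacy via information density," arXiv:2402.12967, 2024.

[2] S. Saeidian, L. Grosse, P. Sadeghi, M. Skoglund, and T. J. Oechtering, "Information density bounds for privacy," arXiv:2407.01167, 2024.

[3] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. Allerton Conf.*, 2012.

[4] M. A. Zarrabian, N. Ding, and P. Sadeghi, "On the lift, related privacy measures, and applications to privacy–utility trade-offs," *Entropy*, vol. 25, no. 4, 2023.

[5] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, 2023.

[6] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[7] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, and C. Troncoso, "Bayes security: A not so average metric," arXiv:2011.03396, 2020.

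[8] G. R. Kurri, M. A. Managoli, and V. M. Prabhakaran, "Maximal guesswork leakage," arXiv:2405.02585, 2024.

[9] L. Grosse, S. Saeidian, and T. J. Oechtering, "Extremal mechanisms for pointwise maximal leakage," *IEEE Trans. Inf. Forensics Security*, vol. 19, 2024.

[10] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475, 2023.

[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.

[14] F. du Pin Calmon, M. Varia, M. Médard, M. M. Christiansen, K. R. Duffy, and S. Tessaro, "Bounds on inference," arXiv:1310.1512, 2013.

[15] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," *Lett. Math. Phys.*, vol. 114, 2024.

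[16] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, and L. Lami, "Umlaut information," arXiv:2503.18910, 2025.

[17] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde, "Barycentric bounds on the error exponents of quantum hypothesis exclusion," arXiv:2407.13728, 2024.
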